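# Strength in Union: A Decidable Fragment for Paxos in Which Induction Axioms Are Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The verification conditions of a consensus protocol speak of rounds, nodes, quorums and values. Written naturally in first-order logic, they have quantifier alternations that cycle through these sorts, and they may have spurious counter-models whose rounds are not well-founded. Elad and Shoham showed that induction axioms close this semantic gap in the Ordered Self-Cycle (OSC) fragment. That fragment contains a simplified core of Paxos, but not the natural encoding of the protocol.

We introduce the Ordered Quorum (OQ) fragment. It has any number of round variables, relations between nodes and rounds, quorum intersection axioms, and cyclic alternations. Its main restrictions are that nodes and quorums are examined one at a time, with at most one free round variable, and that conditions on a quorum are closed under union. There are also polarity restrictions on values and on relations with several round arguments. OSC reduces to OQ, and OQ contains the verification conditions of a message-level encoding of single-decree Paxos with no bound on any sort.

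We prove that satisfiability in OQ is decidable under standard, well-founded and finite semantics. One computable induction axiom is complete for well-founded semantics, and three are complete for finite semantics. Dropping union closure makes both intended semantics undecidable, as do four other relaxations of the fragment.

## 1 Introduction

Deductive verification of distributed protocols often replaces the natural numbers by an abstract total order, so that the verification conditions (VCs) can be stated in uninterpreted first-order logic (FOL). This raises two difficulties. The VCs may lie outside every known decidable fragment. They may also have infinite counter-models in which the order has a descending chain, and which therefore describe no state of the protocol.

Paxos [16] exhibits both difficulties. Padon et al. [18] avoid them by transforming the protocol model and its invariant until the VCs are in the decidable fragment EPR. The more direct encodings studied in [6, 13] keep the cycles in the quantifier alternation graph, and they have spurious counter-models.

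Elad and Shoham [7] eliminate such models by adding instances of well-founded induction. The method is always sound. For the OSC fragment they prove that it is also complete, and that well-founded and finite satisfiability are decidable. However, OSC has a single variable of the ordered sort and allows no alternation from that sort to another. It cannot say that every proposal is backed by some quorum. Accordingly, their completeness theorem covers a version of Paxos without nodes or quorums. Their five non-simplified Paxos benchmarks are outside OSC, and they are the only ones that their tool leaves unsolved.

This paper shows that decidability and completeness extend to Paxos itself. The reason is an algebraic property of the protocol: if two sets of nodes each justify proposing a value, then so does their union. We build a fragment around this property and show that it cannot be dropped.

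**Contributions.**

- We define the OQ fragment. We show that OSC reduces to it, and that it contains the negated VCs of the encoding of Paxos in Section 2.
- We prove that OQ is decidable under standard, well-founded and finite semantics.
- We compute, for each OQ sentence, one induction axiom that reduces well-founded satisfiability to standard satisfiability, and three that do the same for finite satisfiability.
- We show that five relaxations of OQ are each undecidable under both intended semantics.

The results are theoretical. The decision procedure is non-elementary, and we have not implemented it.

Section 2 presents the ideas on Paxos, and Section 3 fixes notation. Section 4 defines the fragment, Section 5 proves the main theorems, and Section 6 proves the undecidability results. Section 7 discusses related work and Section 8 concludes.

## 2 Overview

### 2.1 Running Example: Paxos

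Our encoding follows Lamport's protocol, with an invariant in the style of Goel and Sakallah [13]. Our claims concern the encoding displayed here. We have not compared it with the benchmark files of [7].

Rounds are totally ordered by $\prec$, with least element $\bot$. Quorums satisfy $\forall q,q'.\exists a.\ a\in q\land a\in q'$. The state consists of:

- functions $\mathit{maxBal}$ and $\mathit{maxVBal}$ from nodes to rounds, initially $\bot$;
- a function $\mathit{maxVal}$ from nodes to values;
- message relations $M_{1a}(b)$, $M_{1b}(a,b,c,v)$, $M_{2a}(b,v)$ and $M_{2b}(a,b,v)$, initially empty.

We use the following abbreviations.

$$
\begin{aligned}
\mathit{voted}(a,d)\triangleq{}&\exists w.\,M_{2b}(a,d,w)\\
\mathit{chosen}(v)\triangleq{}&\exists b.\exists q.\forall a\in q.\,M_{2b}(a,b,v)\\
\mathit{shows}(q,b,v)\triangleq{}&(\forall a\in q.\ b\preceq \mathit{maxBal}(a))\land\exists c\prec b.\,\big[(c=\bot\lor\exists a\in q.\,M_{2b}(a,c,v))\\
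&\qquad\land\ \forall d.\ c\prec d\prec b\to\forall a\in q.\,\neg\mathit{voted}(a,d)\big]\\
\mathit{picks}(q,b,v)\triangleq{}&(\forall a\in q.\exists c,w.\,M_{1b}(a,b,c,w))\land\exists c.\,\big[(c=\bot\lor\exists a\in q.\,M_{1b}(a,b,c,v))\\
&\qquad\land\ \forall d\succ c.\forall a\in q.\forall w.\,\neg M_{1b}(a,b,d,w)\big]
\end{aligned}
$$

The protocol has four actions.

| Action | Guard | Update |
|---|---|---|
| 1a$(b)$ | $b\ne\bot$ | add $b$ to $M_{1a}$ |
| 1b$(a,b)$ | $M_{1a}(b)\land\mathit{maxBal}(a)\prec b$ | $\mathit{maxBal}(a):=b$; add $(a,b,\mathit{maxVBal}(a),\mathit{maxVal}(a))$ to $M_{1b}$ |
| 2a$(b,v)$ | $b\neq\bot\land(\forall w.\neg M_{2a}(b,w))\land\exists q.\,\mathit{picks}(q,b,v)$ | add $(b,v)$ to $M_{2a}$ |
| 2b$(a,b,v)$ | $M_{2a}(b,v)\land\mathit{maxBal}(a)\preceq b$ | $\mathit{maxBal}(a),\mathit{maxVBal}(a):=b$; $\mathit{maxVal}(a):=v$; add $(a,b,v)$ to $M_{2b}$ |

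The invariant $I$ is the conjunction of the universal closures of

$$
\begin{aligned}
I_1:\ &M_{2a}(b,v)\to\exists q.\,\mathit{shows}(q,b,v)\\
I_2:\ &M_{2a}(b,v)\to\forall w.\,(M_{2a}(b,w)\to v=w)\\
I_3:\ &M_{2b}(a,b,v)\to M_{2a}(b,v)\land b\preceq\mathit{maxVBal}(a)\\
I_4:\ &M_{1b}(a,b,c,v)\to c\prec b\preceq\mathit{maxBal}(a)\land(c=\bot\lor M_{2b}(a,c,v))\\
&\hspace{8em}\land\forall d.\,(c\prec d\prec b\to\neg\mathit{voted}(a,d))\\
I_5:\ &\mathit{maxVBal}(a)\preceq\mathit{maxBal}(a)\land\big(\mathit{maxVBal}(a)=\bot\lor M_{2b}(a,\mathit{maxVBal}(a),\mathit{maxVal}(a))\big).
\end{aligned}
$$

The VCs state that each $I_j$ holds initially, that each action re-establishes it from $I$, and that $I$ implies *agreement*: at most one value is chosen.

### 2.2 An Infinite Counter-Model

The last VC fails under standard semantics. Take one node, one quorum, and rounds
$$\bot\prec b\prec\cdots\prec b_2\prec b_1\prec b_0.$$
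Let $v$ be proposed and voted for at $b$, and let $w\neq v$ be proposed and voted for at every $b_i$. Leave $M_{1b}$ empty, and let the node's functions record its vote at $b_0$. The proposal at $b_i$ is justified by the vote at $b_{i+1}$. Hence $I$ holds, although two values are chosen.

Induction excludes this model. Suppose $v$ is chosen at $b$, and let $x\succeq b$ be the least round in which another value is proposed. Then $x\neq b$ by $I_2$ and $I_3$. The quorum that justifies $x$ contains a node that voted at $b$, so its witness $c$ satisfies $\bot\prec b\preceq c\prec x$. The other value was therefore already proposed at $c$, a contradiction.

We want to decide validity for every VC of this kind, and to know that a suitable induction axiom always exists.

### 2.3 From Nodes and Quorums to Sets of Rounds

We first reduce to finitely many values, and to relations with one round argument. A node is then described by a tuple of sets of rounds, such as the rounds in which it voted for $v$. We call this tuple its *timeline*. A quorum is described by another such tuple, its *profile*, which records what some member does in each round. Statements about a single node or quorum thus become monadic second-order statements about the rounds.

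The intersection axiom does not translate in this way. We must choose a quorum $q_b$ for every round $b$ so that all the chosen quorums intersect. This asks for a function from rounds to sets, which monadic logic cannot quantify over.

### 2.4 Using Unions to Choose Quorums

Call a set of nodes an *option for $b$* if it meets the requirements on $q_b$. Monadic logic can express the following weaker statement:

> For every $b$ there is an option $q$ for $b$ such that, for every $b'$, some option $q'$ for $b'$ intersects $q$.

It is weaker because $q'$ may depend on $b$. Union closure removes this dependence. Enumerate the rounds in a sequence, unrelated to $\prec$. Let $q_{b'}$ be the union of the first option for $b'$ with its replies to itself and to all rounds listed earlier. This is a finite union of options, so it is an option, and any two of the resulting quorums intersect.

All set quantifiers in the resulting monadic sentence are existential. This is what makes first-order induction sufficient. We will cut a counter-model into intervals, replace each interval by a well-ordered one, and join the results. The witnesses of existential set quantifiers can be joined along with the intervals.

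## 3 Background

**First-order logic.** We use many-sorted FOL with non-empty sorts. Unless displayed otherwise for readability, formulas are in negation normal form. A structure is *ordered* if $\prec$ is a strict total order on its rounds, which is expressed by the sentence $\mathtt{to}[\prec]$. It is *well-founded* if this order is a well-order, and *finite* if all its sorts are finite. Satisfiability under *standard*, *well-founded* and *finite semantics* means satisfiability by an arbitrary, a well-founded and a finite structure, respectively.

**Induction axioms.** As in [7], $\xi_{\min}[\psi]$ is the universal closure of
$$(\exists x.\psi(x))\to\exists x.\,\big(\psi(x)\land\forall y\prec x.\,\neg\psi(y)\big),$$
and $\xi_{\max}[\psi]$ is the same sentence with the order reversed. Well-founded structures satisfy every $\xi_{\min}[\psi]$, and finite ordered structures satisfy both kinds of axioms.

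Let $\mathrm{Fin}$ state that there is a greatest round and that every non-least round has an immediate predecessor. In ordered structures it follows from $\xi_{\max}[x=x]$ and $\xi_{\max}[x\prec z]$. A well-order satisfies $\mathrm{Fin}$ iff it is finite.

**Monadic logic.** We use Rabin's theorem [19]: it is decidable whether a monadic second-order sentence over $\{\prec\}$ holds in some countable linear order. The same follows for countable well-orders and for finite orders, since both properties are expressible in the logic.

A monadic formula is *positive* if it is built from the atoms $x\prec y$, $x=y$, $x\in X$ and their negations using $\land$, $\lor$, $\forall x$, $\exists x$ and $\exists X$. For a family $\mathcal X$ of subsets of an order $W$, we write $(W,\mathcal X)\models\Phi$ if $\Phi$ holds with set variables ranging over $\mathcal X$. For positive $\Phi$, this implies $W\models\Phi$.

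## 4 The Ordered Quorum Fragment

### 4.1 Definition

An OQ vocabulary has the sorts round, node and value, and finitely many quorum sorts. Its symbols are $\prec$, a membership relation for each quorum sort, constants of the first three sorts, and *state relations*. A state relation has at most one node argument, at most one value argument, any number of round arguments, and no quorum argument. Below, a *literal* is a possibly negated atom that does not mention quorums.

Formulas come in three layers. Each layer is closed under $\land$, $\lor$ and quantification over rounds and values.

- *Node formulas* $\alpha(a)$ are generated by the literals with no node variable other than $a$.
- *Quorum formulas* $\theta(q)$ are generated by the literals without node variables, and by $\exists a\in q.\,\alpha(a)$ and $\forall a\in q.\,\alpha(a)$.
- *Global formulas* are generated by the literals without node variables, and by $\exists a.\alpha(a)$, $\forall a.\alpha(a)$, $\exists q.\theta(q)$ and $\forall q.\theta(q)$.

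All three kinds may have free round and value variables. A quorum formula can be evaluated on any set $S$ of nodes, by letting its bounded quantifiers range over $S$.

**Definition 4.1 (Union Closure).** A quorum formula $\theta$ is *union-closed* if $\theta(S)$ and $\theta(S')$ imply $\theta(S\cup S')$, in every ordered structure, under every assignment, and for all sets $S,S'$ of nodes.

An *intersection axiom* is a sentence
$$\forall q_1,\dots,q_k.\exists a.\ a\in q_1\land\dots\land a\in q_k\land\alpha(a),$$
where $k\ge1$ and $\alpha$ is a node formula that does not mention values. The $q_i$ may have different sorts. For example, $\alpha$ may say that the common node is not faulty.

**Definition 4.2 (OQ).** An OQ sentence is a conjunction of $\mathtt{to}[\prec]$, intersection axioms and a global sentence, subject to the following conditions.

- **(C1)** Every subformula that begins with a node or quorum quantifier has at most one free round variable.
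- **(C2)** In every subformula $\exists q.\theta$ or $\forall q.\theta$ of the global sentence, $\theta$ is union-closed.
- **(C3)** In every positive occurrence of a state relation, all round arguments except the last are constants.
- **(C4)** A value variable occurs in a negative literal only as the guard of its own quantifier, in the form $\forall v.\,(\neg R(\dots,v,\dots)\lor\psi)$ with $R$ a state relation.

No condition is placed on the quantifier alternation graph. A function from nodes to rounds or values can be represented by its graph, since totality and functionality are expressible in OQ.

### 4.2 Paxos and OSC

**Lemma 4.3.** Suppose that $\theta(q)$ is equivalent to
$$(\forall a\in q.\,\alpha(a))\land\exists c.\,\big[\gamma(c)\land(c=\bot\lor\exists a\in q.\,\beta(a,c))\land\forall d\succ c.\forall a\in q.\,\eta(a,d)\big],$$
where $\alpha,\beta,\gamma,\eta$ do not mention $q$, and $c$ is not free in $\eta$. Then both $\theta$ and $\neg\theta$ are union-closed.

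*Proof.* If $\theta(S)$ and $\theta(S')$ hold with witnesses $c\preceq c'$, then $c'$ is a witness for $S\cup S'$.

Conversely, suppose $\theta(S\cup S')$ holds with witness $c$. The universal conjuncts pass to subsets. So $c$ is a witness for whichever of $S,S'$ contains a node satisfying $\beta(a,c)$, or for both if $c=\bot$. Hence $\theta$ cannot fail on both $S$ and $S'$. ∎

**Claim 4.4.** The negated VCs of Section 2.1 are in OQ.

*Proof.* We write the negated VCs in the usual way. Updates are substituted into the conclusion. Action parameters and the outer variables of the negated conclusion become constants. Ground function terms are named by constants, and functions are replaced by their graphs.

Condition (C1) holds by inspection. In $\mathit{shows}$, for example, the three node quantifiers leave free the round variables $b$, $c$ and $d$, respectively.

For (C2), the quantified quorum formulas are $\mathit{shows}$, its negation before or after an update, $\mathit{picks}$, and $\forall a\in q.\,M_{2b}(a,b,v)$. The last is clearly union-closed, and Lemma 4.3 covers the others.

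For (C3), the only state relation with two round arguments is $M_{1b}$. It occurs positively in the guard of action 2a and in $\neg I_4$. In both places its first round argument is a constant.

For (C4), place the value quantifier innermost in each universal closure. Then every value variable that occurs negatively in a hypothesis does so as a guard. In the negated conclusions, the only value variables come from $\mathit{voted}$, and they occur positively. ∎

The same proof applies if $\mathit{chosen}$ uses a second quorum sort and intersection is required only across the two sorts, as in Flexible Paxos.

OSC also reduces to OQ. By the reductions in [7, 8], an OSC sentence is equisatisfiable, over the same ordered set, with a positive Boolean combination of sentences $\forall x.\chi$. Here $\chi$ is quantifier-free, all relations other than $\prec$ are unary, and the terms are constants, $x$, and terms $f(x)$. Rewrite the combination as a disjunction of such sentences, and replace each $f(x)$ by an existentially quantified variable. The result is an OQ sentence that uses only the round sort.

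### 4.3 Reducing OQ to OQ\*

**Definition 4.5 (OQ\*).** An OQ\* sentence is an OQ sentence without values, in which each state relation has at most one round argument, and which is a conjunction of $\mathtt{to}[\prec]$ and the following:

1. a sentence $\gamma$ that quantifies only over rounds;
2. a sentence $\forall a.\,\alpha_0(a)$;
3. one or more sentences $\forall r.\exists a.\,\alpha(a,r)$;
4. for each quorum sort $\sigma$, a sentence $\forall q.\,\theta_\sigma(q)$;
5. sentences $\forall r.\exists q.\,\theta_d(q,r)$, called *requests* and indexed by $d$, with at least one for each quorum sort;
6. intersection axioms.

We write $\sigma(d)$ for the quorum sort of request $d$.

**Lemma 4.6.** From $\varphi\in\mathrm{OQ}$ one can compute $\varphi^\star\in\mathrm{OQ}^\star$, together with first-order definitions of its new symbols, such that:

1. every model of $\varphi$, expanded by these definitions, satisfies $\varphi^\star$;
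2. for every model $N$ of $\varphi^\star$ there is a model of $\varphi$ with the same ordered set of rounds, which is finite if $N$ is.

*Proof.* We perform three steps, each of which has both properties.

*Step 1: values.* Let $c_1,\dots,c_n$ be the value constants. In a model $M$, map each value $v$ to the least $j$ with $v=c_j$, or to $0$ if there is none. Call this map $h$. Let $M'$ be the image of $M$, in which a tuple belongs to a relation iff one of its preimages does.

Every subformula that is true in $M$ under an assignment is true in $M'$ under the image of that assignment. We check this by induction.

- Positive literals are preserved by the definition of $M'$.
- Negative literals without value variables are preserved, because a named value is the only preimage of its image.
- Consider $\forall v.(\neg R\lor\psi)$. If $R$ holds in $M'$ at some value, then it holds in $M$ at a preimage of that value. There $\psi$ holds, and the induction hypothesis applies.
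- Other quantifiers are preserved because $h$ is onto and the other sorts are unchanged.

By (C4), no other negative literal mentions a value variable. Thus $M'\models\varphi$.

Now replace the global sentence by a disjunction over all non-empty $D\subseteq\{0,\dots,n\}$ and all interpretations of the value constants in $D$. In each disjunct, expand value quantifiers over $D$, evaluate value equalities, and replace $R(\dots,j,\dots)$ by a fresh relation $R_j$.

For property 1, define $R_j$ as $R(\dots,c_j,\dots)$ when $j\geq1$, and define $R_0$ as "$R$ holds at some unnamed value". For property 2, a model of a disjunct gives a model of $\varphi$ with value domain $D$. Condition (C2) is preserved, since an expanded formula has the meaning of the original formula over the value domain $D$.

*Step 2: round arguments.* Suppose $R$ has round arguments $\bar t,s$, with $\bar t$ non-empty. Suppressing its node argument, replace $R(\bar t,s)$ by
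$$\bigvee_{\bar e}\ \big(\bar t=\bar e\land R_{\bar e}(s)\big),$$
where $\bar e$ ranges over tuples of round constants.

For property 1, define $R_{\bar e}(s)$ as $R(\bar e,s)$. The disjunction then defines a subrelation of $R$, which by (C3) agrees with $R$ at every positive occurrence. For property 2, define $R$ by the disjunction. Condition (C2) is preserved under this substitution.

*Step 3: naming.* Consider each maximal subformula $\beta$ of the global sentence that begins with a node or quorum quantifier. By (C1), we may write it as $\beta(r)$, after inserting a vacuous round quantifier above it if necessary. Replace it by $P(r)$, for a fresh $P$, and add the conjunct $\forall r.(P(r)\to\beta(r))$.

Defining $P$ by $\beta$ gives property 1. Property 2 holds because $\beta$ occurred positively.

In each new conjunct, move the premise $P(r)$ inside the leading quantifier of $\beta$. If that quantifier is universal, move $\forall r$ inside as well. Merge the universal conjuncts of each sort, and add trivial conjuncts where Definition 4.5 requires them. Union closure is preserved by conjunction, by $\forall r$, and by adding a premise that does not mention $q$. So the result is in OQ\*. ∎

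## 5 Decidability and Completeness for OQ

This section proves our two main theorems.

**Theorem 5.1 (Decidability).** Satisfiability of OQ sentences is decidable under each of the standard, well-founded and finite semantics. Moreover, an OQ sentence that has a model with finitely many rounds has a finite model.

**Theorem 5.2 (Completeness of Induction).** From $\varphi\in\mathrm{OQ}$ one can compute formulas $\psi(x)$ and $\psi'(x)$ in the vocabulary of $\varphi$ such that:

1. $\varphi$ has a well-founded model iff $\varphi\land\xi_{\min}[\psi]$ is satisfiable;
2. $\varphi$ has a finite model iff $\varphi\land\xi_{\min}[\psi']\land\xi_{\max}[x=x]\land\xi_{\max}[x\prec z]$ is satisfiable.

### 5.1 Translating OQ\* to Positive Monadic Logic

Fix $\varphi\in\mathrm{OQ}^\star$. We construct a positive monadic sentence $\Phi$ over $\{\prec\}$.

**Timelines.** Each state relation without a node argument is represented by a set of rounds. Let $\bar G$ be the tuple of these sets. A *timeline* $X$ is a tuple of sets of rounds, with one component for each state relation that has a node argument and one component for each node constant.

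In a structure, the timeline of a node $a$ has the components $\{r\mid R(a,r)\}$. Its component for a constant $c$ is the set of all rounds if $a=c$, and is empty otherwise. A relation without a round argument is likewise represented by all rounds or by none. Note that $a=c$ holds iff $a$ and $c$ have the same timeline.

Introduce a timeline variable $X_c$ for each node constant $c$. A node formula $\alpha(a)$ translates to a formula $\hat\alpha(X)$ without set quantifiers, as follows:

- An atom of a state relation tests membership in the corresponding component of $X$, $X_c$ or $\bar G$. If the relation has no round argument, the atom tests non-emptiness.
- Equality of nodes becomes equality of timelines.

The sentence $\gamma$ translates to $\hat\gamma$ in the same way.

**Profiles.** Regard $\forall a\in q.\,\alpha$ as $\neg\exists a\in q.\,\neg\alpha$. Let $\beta_1,\dots,\beta_m$ list the node formulas that then occur under $\exists a\in q$ in the formulas $\theta_\sigma$ and $\theta_d$. By (C1), each can be written as $\beta_j(a,s)$ with a single round variable $s$.

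The *profile* of a set $S$ of nodes is the tuple $Y=(Y_1,\dots,Y_m)$ given by
$$Y_j=\{s\mid \beta_j(a,s)\text{ holds for some }a\in S\}.$$
Obtain $\hat\theta(Y)$ from $\theta(q)$ by translating literals as above and replacing $\exists a\in q.\,\beta_j(a,s)$ by $s\in Y_j$. If $s$ is not free in $\beta_j$, use $Y_j\neq\emptyset$ instead. Then $\theta$ holds of a set of nodes iff $\hat\theta$ holds of its profile.

Define
$$
\begin{aligned}
\mathrm{In}(X,Y)&\triangleq\hat\alpha_0(X)\land\bigwedge_j\forall s.\,\big(\hat\beta_j(X,s)\to s\in Y_j\big)\\
\mathrm{Real}(Y)&\triangleq\bigwedge_j\forall s\in Y_j.\ \exists X.\,\big(\mathrm{In}(X,Y)\land\hat\beta_j(X,s)\big)\\
\mathrm{Opt}_d(Y,r)&\triangleq\mathrm{Real}(Y)\land\hat\theta_{\sigma(d)}(Y)\land\hat\theta_d(Y,r).
\end{aligned}
$$

**The sentence.** The sentence $\Phi$ existentially quantifies $\bar G$, the timelines $X_c$ and the round constants. It asserts the conjunction of the following formulas.

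- **(T1)** $\hat\gamma$, and $\hat\alpha_0(X_c)$ for each node constant $c$.
- **(T2)** $\forall r.\exists X.\,(\hat\alpha_0(X)\land\hat\alpha(X,r))$, for each conjunct $\forall r.\exists a.\,\alpha(a,r)$.
- **(T3)** $\forall r.\exists Y.\,\mathrm{Opt}_d(Y,r)$, for each request $d$.
- **(T4)** For each intersection axiom, with variables $q_1,\dots,q_k$ and node formula $\alpha$, and each sequence of requests $d_1,\dots,d_k$ whose sorts are a permutation of the sorts of $q_1,\dots,q_k$:
$$
\begin{aligned}
\forall r_1\exists Y^1.\Big(\mathrm{Opt}_{d_1}(Y^1,r_1)\land\cdots\land\forall r_k\exists Y^k.\Big(&\mathrm{Opt}_{d_k}(Y^k,r_k)\\
&\land\exists X.\big(\hat\alpha(X)\land\textstyle\bigwedge_{i}\mathrm{In}(X,Y^i)\big)\Big)\cdots\Big).
\end{aligned}
$$

Requests may repeat in (T4). All set quantifiers are existential and occur positively, so $\Phi$ is positive.

For a structure $M$, let $\mathcal X(M)$ consist of the sets $\bar G$, the components of the timelines of its nodes, and the components of the profiles of its quorums. This family is *uniformly definable*: it consists of the sets defined by finitely many fixed formulas, as their parameters range over $M$.

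### 5.2 Proofs of the Theorems

The theorems follow from three lemmas about $\varphi\in\mathrm{OQ}^\star$ and its translation $\Phi$.

**Lemma 5.3.** If $M\models\varphi$ and $W$ is the order on the rounds of $M$, then $(W,\mathcal X(M))\models\Phi$.

**Lemma 5.4.** If a non-empty countable linear order $W$ satisfies $\Phi$, then $\varphi$ has a model whose order on rounds is $W$. If $W$ is finite, this model is finite.

**Lemma 5.5.** One can compute a formula $\psi(x)$ with the following property. If an ordered structure $M$ with rounds $W$ satisfies $\xi_{\min}[\psi]$, and $(W,\mathcal X(M))\models\Phi$, then $\Phi$ holds in a non-empty countable well-order.

*Proof of Theorem 5.1.* By Lemma 4.6, we may assume $\varphi\in\mathrm{OQ}^\star$. A model of $\varphi$ has a countable elementary substructure, and substructures of well-founded structures are well-founded. So Lemmas 5.3 and 5.4, with the positivity of $\Phi$, show that $\varphi$ has an arbitrary, well-founded or finite model iff $\Phi$ holds in a non-empty countable linear order, countable well-order or finite order, respectively. Rabin's theorem decides each of these. The last assertion of the theorem follows from the same two lemmas. ∎

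*Proof of Theorem 5.2.* The left-to-right implications hold because the axioms are sound.

For (1), apply Lemma 5.5 to $\varphi^\star$, and unfold the definitions from Lemma 4.6 in the resulting formula $\psi$. A model of $\varphi\land\xi_{\min}[\psi]$ expands to a model of $\varphi^\star$ that satisfies the axiom of Lemma 5.5. By Lemmas 5.3 and 5.5, $\Phi$ holds in a non-empty countable well-order. Lemmas 5.4 and 4.6 then give a well-founded model of $\varphi$.

For (2), let $\psi'$ be the formula that (1) provides for the OQ sentence $\varphi\land\mathrm{Fin}$. The two upward axioms imply $\mathrm{Fin}$, so $\varphi\land\mathrm{Fin}$ has a well-founded model. This model has finitely many rounds, and Theorem 5.1 gives a finite model. ∎

The theorems also cover rounds ordered like $\mathbb N$. For this, use well-founded semantics and add the sentence stating that there is no greatest round and that every non-least round has an immediate predecessor.

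### 5.3 Correctness of the Translation

*Proof of Lemma 5.3.* Take $\bar G$, the $X_c$ and the round constants from $M$. Then (T1) and (T2) are immediate.

Let $q$ be a quorum with profile $Y$. The timeline $X$ of each member of $q$ satisfies $\mathrm{In}(X,Y)$, and these timelines witness $\mathrm{Real}(Y)$. Hence, if $q$ witnesses request $d$ at round $r$, then $\mathrm{Opt}_d(Y,r)$ holds. This gives (T3).

For (T4), answer each $r_i$ with the profile of a quorum that witnesses $d_i$ at $r_i$. Let $X$ be the timeline of the node that the intersection axiom provides for these $k$ quorums. All the sets used belong to $\mathcal X(M)$. ∎

*Proof of Lemma 5.4.* Fix witnesses for $\bar G$, the $X_c$ and the round constants.

*Nodes.* Let the nodes be all timelines $X$ over $W$ that satisfy $\hat\alpha_0$. By (T2), there is at least one. Interpret $c$ as $X_c$, which is a node by (T1). Interpret each state relation by the test used for it in the translation. Then $\alpha$ and $\hat\alpha$ agree on every node, for every node formula $\alpha$. So conjuncts 1–3 of Definition 4.5 hold.

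*Options.* A *demand* is a pair $u=(d,r)$ of a request and a round. An *option* for $u$ is a set $S$ of nodes that satisfies $\theta_{\sigma(d)}(S)\land\theta_d(S,r)$. By (C2), a non-empty finite union of options for $u$ is an option for $u$.

For a tuple $Y$, put $[Y]=\{X\mid\mathrm{In}(X,Y)\}$. The profile of $[Y]$ is contained in $Y$ componentwise, and it equals $Y$ if $\mathrm{Real}(Y)$ holds. Hence $\mathrm{Opt}_d(Y,r)$ implies that $[Y]$ is an option for $(d,r)$.

*Quorums.* Since $W$ is countable, we can list the demands in a finite sequence or a sequence of type $\omega$. Write $u\le u'$ if $u$ is listed no later than $u'$. For each demand $u$, fix a witness $Y_u$ for (T3). For each conjunct $t$ of the form (T4), fix Skolem functions
$$Y_t^1(r_1),\quad Y_t^2(r_1,r_2),\quad\dots,\quad Y^k_t(r_1,\dots,r_k).$$

Define $S_u$ as the union of $[Y_u]$ with all the sets $[Y^i_t(r_1,\dots,r_i)]$ such that
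$$(d_1,r_1)\le\dots\le(d_i,r_i)=u,$$
where $d_1,\dots,d_k$ are the requests of $t$. Each of these sets is an option for $u$. There are finitely many of them, because there are finitely many conjuncts $t$ and only finitely many demands precede $u$. So $S_u$ is an option for $u$.

Let the quorums of sort $\sigma$ be the demands $(d,r)$ with $\sigma(d)=\sigma$, and let $S_u$ be the set of members of $u$. Each quorum sort is non-empty, since it has a request. Conjuncts 4 and 5 hold because each $S_u$ is an option for $u$.

*Intersection.* Consider an intersection axiom with node formula $\alpha$, and $k$ quorums of the appropriate sorts, not necessarily distinct. Arrange them as $u_1\le\dots\le u_k$, with $u_i=(d_i,r_i)$. Let $t$ be the conjunct (T4) for this axiom and the sequence $d_1,\dots,d_k$. It provides a node $X$ that satisfies $\alpha$, with
$$X\in[Y^i_t(r_1,\dots,r_i)]\subseteq S_{u_i}\qquad\text{for all }i.$$
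So conjunct 6 holds.

Finally, if $W$ is finite, then there are finitely many timelines and finitely many demands. ∎

### 5.4 The Induction Axiom

We adapt Doets's argument for definably well-ordered sets [4] (see also [15]). Elementary equivalence is replaced by a one-sided relation that accounts for existential set quantifiers.

*Proof of Lemma 5.5.* Since $\mathcal X(M)$ is uniformly definable, $(W,\mathcal X(M))\models\Phi$ is a first-order statement about $M$. We may therefore assume that $M$ is countable. Let $n$ be the quantifier rank of $\Phi$, counting both kinds of quantifiers.

Equip each non-empty convex set $C\subseteq W$ with the family $\{X\cap C\mid X\in\mathcal X(M)\}$. For a linear order $J$, equipped with all its subsets, write $C\Rrightarrow J$ if every positive sentence of rank at most $n$ that holds in $C$ also holds in $J$.

*A game.* Up to renaming of bound variables and propositional equivalence at each level, there are finitely many positive formulas of a given rank in given free variables. Representatives can be listed effectively.

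Consequently, $C\Rrightarrow J$ holds iff Duplicator wins the following $n$-move game. In each move, Spoiler picks a point on either side, or a set from the family of $C$. Duplicator picks an object of the same kind on the other side. Duplicator wins if the chosen objects satisfy the same atoms.

Indeed, a winning strategy transfers positive formulas, by induction on their structure. Conversely, Duplicator maintains the invariant that positive formulas of the remaining rank transfer from $C$ to $J$. For a move in $C$, she uses the existential quantification of the conjunction of the formulas true of the chosen object. For a point of $J$, she uses the universal quantification of the disjunction of the formulas false of that point.

*Sums.* Suppose that $C=C_0+C_1+\cdots$ is a finite or $\omega$-indexed sum of non-empty convex sets, and that $C_i\Rrightarrow J_i$ for all $i$. Then $C\Rrightarrow J_0+J_1+\cdots$.

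To see this, Duplicator plays the games on the summands in parallel. She answers a point within the corresponding summand. She answers a set $X$ by answering $X\cap C_i$ in every summand and taking the union. Each game receives at most $n$ moves, and the order between different summands is the same on both sides.

*Good intervals.* Call $C$ *good* if $C\Rrightarrow J$ for some non-empty countable well-order $J$. Singletons are good. By the previous paragraph, finite sums and $\omega$-sums of good sets are good.

Let $\Psi_1,\dots,\Psi_\ell$ represent the positive sentences of rank at most $n$. Then $C$ is good iff the conjunction of those $\Psi_i$ that are true in $C$ holds in some non-empty countable well-order. By Rabin's theorem, we can compute which subsets of $\{\Psi_1,\dots,\Psi_\ell\}$ hold in such an order. By uniform definability, the truth of $\Psi_i$ in an interval is a first-order property of its endpoints in $M$. We can therefore compute a formula $\psi(x)$, independent of $M$, which says:

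> The interval $(-\infty,x]$ is not good, or $(y,x]$ is not good for some $y\prec x$.

*The induction.* Let $C$ be a non-empty set of the form $(y,x)$, $(-\infty,x)$ or $W$, and suppose that $\psi$ is false at every element of $C$. We claim that $C$ is good.

If $C$ has a greatest element $z$, the claim follows from $\neg\psi(z)$. Otherwise, by countability, $C$ has a cofinal sequence $z_0\prec z_1\prec\cdots$. Then $C$ is the sum of its initial segment ending at $z_0$ and the intervals $(z_i,z_{i+1}]$. All of these are good, so $C$ is good.

Now suppose that $\psi$ holds somewhere. By $\xi_{\min}[\psi]$, it holds at a least round $x$. By the claim, each of the intervals $(y,x)$ and $(-\infty,x)$ is empty or good. Adding the singleton $\{x\}$ gives a good interval in every case, which contradicts $\psi(x)$.

So $\psi$ is false everywhere, and by the claim $W$ is good. Since $\Phi$ holds in $(W,\mathcal X(M))$, it holds in a non-empty countable well-order. ∎

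### 5.5 Checking Union Closure, and Complexity

Condition (C2) is semantic. However, the proofs need it only for the quorum formulas produced by Steps 1 and 2 of Lemma 4.6, and for those it is decidable.

To check such a formula $\theta$, take fresh unary node relations $A$ and $B$. Write $\theta[A]$ for $\theta$ with its bounded quantifiers relativized to $A$. Then $\theta$ is union-closed iff
$$\mathtt{to}[\prec]\land\exists r.\,\big(\theta[A]\land\theta[B]\land\neg\theta[A\lor B]\big)$$
is unsatisfiable. This is an OQ sentence without quorum quantifiers, so Theorem 5.1 applies.

No elementary decision procedure for OQ exists under finite or well-founded semantics, because OQ includes first-order logic over finite words [20]. The greater generality also has a cost in the axioms. Those of [7] use conjunctions of literals and stay within OSC. Our formula $\psi$ is quantified, may have non-elementary size, and need not belong to OQ. As in [7], it is sound to try smaller axioms first.

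## 6 Limits of the Fragment

**Theorem 6.1.** Finite satisfiability and well-founded satisfiability both become undecidable under each of the following changes to OQ:

1. dropping (C2);
2. allowing two free round variables in (C1);
3. allowing two node variables in a node formula, both universally quantified;
4. dropping (C4);
5. dropping (C3).

In each case, no effectively enumerable choice of axioms reduces either problem to standard satisfiability.

*Proof.* We reduce from Post's correspondence problem. Let $(u_1,v_1),\dots,(u_n,v_n)$ be pairs of non-empty words.

Use unary round relations to record a pair index and a position within $u_iv_i$. A first-order sentence $\gamma$, which includes $\mathrm{Fin}$, says of a finite order that it spells a concatenation of blocks $u_iv_i$. Call a round a $U$-position or a $V$-position according to the part of its block in which it lies.

Let $\chi(r,s,r',s')$ state the following:

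- If $r=r'$, then $s=s'$.
- If $r$ is a $U$-position, then $s$ is a $V$-position with the same letter.
- If $r$ is the first $U$-position, then $s$ is the first $V$-position, and likewise for the last.
- If $r,r'$ are consecutive $U$-positions, then $s,s'$ are consecutive $V$-positions.

The instance has a solution iff some finite model of $\gamma$ has a function $f$ such that $\chi(r,f(r),r',f(r'))$ holds for all $r,r'$. In each case below we express the existence of $f$, and conjoin the result with $\mathtt{to}[\prec]\land\gamma$.

*Case 1.* Let $\kappa$ be the sentence
$$\forall a.\forall r,s,r',s'.\ A_1(a,r)\land B_1(a,s)\land A_2(a,r')\land B_2(a,s')\to\chi(r,s,r',s').$$
Take $\kappa$, the pairwise intersection axiom for one quorum sort, and, for $i=1,2$, the sentence
$$\forall r.\exists q.\ (\forall a\in q.\,A_i(a,r))\land\exists s.\forall a\in q.\,B_i(a,s).$$

In a model, let $f_i(r)$ be a witness $s$ for the $i$-th sentence at $r$. Intersecting the witnessing quorums gives $\chi(r,f_1(r),r',f_2(r'))$ for all $r,r'$. Taking $r=r'$ shows that $f_1=f_2$.

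Conversely, suppose $f$ is given. For each pair $r,r'$, take a node $a_{r,r'}$ at which $A_1,B_1,A_2,B_2$ hold exactly at $r,f(r),r',f(r')$, respectively. For $i=1,2$, add a node $w_i$ at which $A_i$ and $B_i$ hold everywhere and the other two relations hold nowhere. For each round $r$, take the two quorums
$$\{a_{r,r'}\mid r'\text{ a round}\}\cup\{w_1\}\qquad\text{and}\qquad\{a_{r',r}\mid r'\text{ a round}\}\cup\{w_2\}.$$
These quorums intersect pairwise, and all the sentences hold.

*Case 2.* Take $\kappa$ together with
$$\forall r.\exists s.\forall a.\bigwedge_{i=1,2}\big(A_i(a,r)\to B_i(a,s)\big)\qquad\text{and}\qquad\forall r,r'.\exists a.\,A_1(a,r)\land A_2(a,r').$$
A choice of $s$ for each $r$ gives $f$. Conversely, the nodes $a_{r,r'}$ of Case 1 give a model.

*Case 3.* Take $\forall r.\exists a.\,(A(a,r)\land\exists s.B(a,s))$ together with
$$\forall a,a'.\forall r,s,r',s'.\ A(a,r)\land B(a,s)\land A(a',r')\land B(a',s')\to\chi(r,s,r',s').$$
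Again the witnesses $s$ give $f$. Conversely, take one node for each pair $(r,f(r))$.

*Case 4.* Use the sentences of Case 3 with $a,a'$ of the value sort.

*Case 5.* Take $\forall r.\exists s.F(r,s)$ together with the universal closure of $F(r,s)\land F(r',s')\to\chi(r,s,r',s')$.

In every case, a solution gives a finite model. A well-founded model has finitely many rounds, by $\mathrm{Fin}$, and so it gives a solution. Hence unsatisfiability under either intended semantics is not recursively enumerable. Standard unsatisfiability together with an effectively enumerable set of axioms is recursively enumerable, which proves the last assertion. ∎

Case 1 shows how close Paxos is to the boundary. The condition "some member voted at $c$, and no member voted later, for some $c$" is union-closed. The condition "all members voted at $c$, for some $c$" is not, and it suffices for the reduction.

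## 7 Related Work

**Decidable Fragments for Verification.** The closest work is that of Elad and Shoham [7], from which we take the semantics, the axiom schemata and the completeness question. OSC was introduced by Elad, Padon and Shoham [6], and was later extended to prefix orders and other variants [8]. These fragments retain a single variable of the ordered sort and forbid alternations from that sort to others. Their proofs construct symbolic structures, whereas ours go through monadic logic. We treat total orders only.

Padon et al. [18] obtain an EPR proof of Paxos by transforming the model. Frenkel et al. [9] obtain one by changing the proof, using forward and backward reasoning. Our result applies to a given invariant whose VCs are in OQ, including invariants that need induction and invariants that are wrong. We know of no earlier decidable fragment that contains the VCs of Section 2.1.

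**Logics for Consensus.** Drăgoi et al. [5] give a logic for algorithms in the heard-of model, and Marić et al. [17] prove cutoff bounds for a class of such algorithms. Berkovits et al. [2] split reasoning about threshold quorums between EPR and a logic of set cardinalities. Closure of quorums under union is the basic axiom of semitopologies [10]. Here it is instead a condition on formulas, used to remove dependencies between witnesses.

**Monodic Logics and Data Independence.** Describing individuals by timelines and quantifying over them in monadic logic is the method of Hodkinson, Wolter and Zakharyaschev for monodic temporal logic [14]. Our treatment of nodes follows that idea. The additional difficulty here is membership, a time-independent relation between two unbounded sorts, together with intersection axioms that couple witnesses from different rounds.

The reduction to finitely many values is a form of data independence [21]. It uses the preservation of positive formulas with universal guards under strong surjective homomorphisms [11].

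**Completeness of Induction.** Doner, Mostowski and Tarski [3] axiomatized the first-order theory of well-orders, and Jeřábek [15] gives a short proof that induction suffices. Doets [4] treats orders with unary relations. Gheerbrant and ten Cate [12] use general models to axiomatize monadic logics on finite trees. Our positive sentences are those of closed monadic NP [1]. Lemma 5.5 extends Doets's method to them and assumes no comprehension for the family of available sets.

## 8 Conclusion

We have shown that the natural VCs of an unbounded, message-level encoding of Paxos belong to a decidable fragment. In this fragment, one induction axiom closes the gap to well-founded semantics and three close the gap to finite semantics. The property that permits the quantifier cycles is closure of quorum conditions under union, and without it both intended semantics are undecidable.

Two questions remain. One is to find a subfragment that contains Paxos and has a practical decision procedure. The other is to admit conditions that relate two quorums, such as the proposal rule of Fast Paxos.
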